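# An index theorem for the noisy realization problem: unavoidable real stationary points

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We count the stationary points of the least squares approximation of a data sequence of length $N$ by the response of a linear system of order $r<N/2$, with no restriction on the poles. Our lower bounds hold for every positive definite weighting and almost every data sequence. For real data with $N=2M+1$ and $r=2k$, we attach a sign to each real stationary point and prove that the signs add up to $\binom{M-k}{k}$. At least that many real stationary points therefore exist, however small the noise. For fixed $k$ and unit weights, the resulting growth rate $N^k$ is optimal. For real data of any length $N\ge12$, the number of stationary points of all orders together is exponential in $N$. For complex data we obtain an exact signed count for every length and order. The points counted include saddles; no lower bound on the number of local minima is claimed.**

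*Keywords*— **Hankel matrix, structured total least squares, Riemannian singular value decomposition, realization theory, Brouwer degree, Morse theory.**

## I. Introduction

In the noisy realization problem one looks for the sequence closest to a given record among those that obey a linear recurrence of order $r$. It is the Hankel case of structured total least squares. De Moor [2] wrote its optimality conditions as a nonlinear generalized singular value decomposition, now called the Riemannian SVD. He showed that three classical iterations miss the optimum, and that the conditions themselves can have several solutions.

An ordinary SVD has a fixed, small number of singular triplets. One might hope that the Riemannian SVD also has few real solutions, at least for good data. The question matters for global methods, which compute all solutions and then compare them [3].

Earlier counts are of three kinds. Ottaviani, Spaenlehauer and Sturmfels [11] count the complex solutions of the algebraic critical equations. Lagauw, Kayser and De Moor [10] do so for $\mathcal H_2$ model reduction, and point out that the number of real stable solutions depends on the data. Such counts bound the number of real stationary points from above. Second, particular records are known to have many extrema [6]. Third, for stable models on an infinite horizon, Baratchart and Olivi [1] proved that the signs $(-1)^{\rm index}$ of the critical points add up to one. That identity forces only one critical point.

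We show that on a finite horizon a large number of real stationary points cannot be avoided. Section II sets up the problem. Section III contains the main Theorem: for odd $N$ and even $r$, a signed count of the real stationary points equals a binomial coefficient. Section IV shows that its growth in $N$ is optimal for unit weights. Section V gives an exponential bound over all orders for real data of either parity, and the signed count for complex data. Examples follow in Section VI.

Bounding real solutions from below by a mapping degree is an established method of real enumerative geometry; see Eremenko and Gabrielov [4] and Soprunova and Sottile [13], who also count real factorizations of polynomials. For complex data, the existence of an invariant count is to be expected from the theory of Euler obstructions [12], and we claim only its explicit value. To our knowledge, the real results are new.

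## II. Stationary models

### A. The misfit function

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, and let $P_d$ be the polynomials over $\mathbb F$ of degree at most $d$. A sequence $c=(c_0,\dots,c_{N-1})$ acts linearly on $P_{N-1}$ by $c(z^t)=c_t$. For a nonzero $w\in P_r$, put

$$K_w=\{\,b:\ b(wP_{N-1-r})=0\,\}.$$

This space has dimension $r$. Its defining condition is $Bw=0$, where $B$ is the $(N-r)\times(r+1)$ Hankel matrix of $b$. The *order* of $b$ is the least $r$ for which such a $w$ exists. We always assume $2r<N$.

We use one classical fact ([7, Theorem 5.1], restated in [5, Proposition 3.1]).

**(K)** If $b\in K_w$ has order $r$, with $w\in P_r$, and if $r\le d\le N-r$, then a nonzero $u\in P_d$ satisfies $b\in K_u$ exactly when $u\in wP_{d-r}$.

Fix a positive definite $W$ and put $\|c\|^2=c^*Wc$. Define $Je\in P_{N-1}$ by $c(Je)=e^*Wc$ for all $c$, and put $\|Je\|_*=\|e\|$. For real data and $W=I$, we have $Je=\sum e_tz^t$. Observe that $e\perp K_w$ exactly when $Je\in wP_{N-1-r}$.

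Let $a$ be the data and $b(w)$ its orthogonal projection on $K_w$. The *misfit* $f_r(w)=\|a-b(w)\|^2$ is a smooth function on the projective space $\mathbb{FP}^r$. The residual defines a polynomial $l(w)\in P_{N-1-r}$ through

$$J(a-b(w))=w\,l(w),\qquad l(\lambda w)=l(w)/\lambda. \tag{1}$$

Completing the square gives

$$f_r(w)=\max_{l\in P_{N-1-r}}\{\,2\,\mathrm{Re}\,a(wl)-\|wl\|_*^2\,\}, \tag{2}$$

with maximizer $l(w)$. Differentiating at the maximizer, we find

$$df_r(\delta w)=2\,\mathrm{Re}\,b(l\,\delta w). \tag{3}$$

So $w$ is critical exactly when $B^Tl=0$. Together with $Bw=0$ and (1), these are the Lagrange equations from which [2] derives the Riemannian SVD.

A *stationary model of order $r$* is a sequence $b=b(w)$ of order exactly $r$, where $w$ is a critical point of $f_r$. We write $\operatorname{ind}b$ for the Morse index of $f_r$ at $w$. The only stationary model of order zero is $b=0$.

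Eliminating the linear variable $b\in K_w$ changes neither critical points nor indices. The stationary models are therefore the critical points of the squared distance to $a$ on the manifold of sequences of order $r$. By (K), a sequence $b(w)$ of order $r$ is stationary exactly when

$$l(w)=wh\quad\text{for some }h\in P_{N-1-2r}. \tag{4}$$

This is the familiar condition that $w^2$ divides the residual (see [5, Section 3.5]).

For monic $w$ of degree $r$, let $s(w)\in P_{r-1}$ be the remainder of $l(w)$ on division by $w$, and let $H=(b_{i+j})_{0\le i,j<r}$. Then (4) reads $s(w)=0$. Since $b$ annihilates $(l-s)\delta w$ for $\delta w\in P_{r-1}$, formula (3) becomes

$$df_r(\delta w)=2\,\mathrm{Re}\,(\delta w^THs). \tag{5}$$

### B. Generic data

**Lemma 1.** *For almost every $a\in\mathbb F^N$ and every $r<N/2$, equation (4) has finitely many solutions in $\mathbb{FP}^r$. At each of them:*

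1. *$w$ has degree $r$, and $H$ is nonsingular;*
2. *$h$ has degree $N-1-2r$, has simple roots, and is coprime to $w$;*
3. *the real derivative $Ds(w)$ is nonsingular.*

*Proof:* The triples $([w],b,g)$ with $b\in K_w$ and $g\in w^2P_{N-1-2r}$ form a vector bundle $\mathcal E$ over $\mathbb{FP}^r$, of total dimension $N$ over $\mathbb F$. The solutions of (4) correspond to the preimages of $a$ under the smooth map

$$\pi([w],b,g)=b+J^{-1}g .$$

Statements 1 and 2 fail only on a proper algebraic subset of $\mathcal E$. To see that $H$ can be nonsingular, let $b$ send each polynomial to the coefficient of $z^{r-1}$ in its remainder modulo $w$. Then $H$ is anti-triangular with ones on the anti-diagonal. The exceptional subset thus has measure zero, and so has its image.

By Sard's theorem, almost every $a$ is a regular value of $\pi$. Over the monic $w$, the bundle $\mathcal E$ is the set of pairs $(w,a)$ with $s=0$, and $\partial s/\partial a$ is onto. Regularity of the projection to $a$ then gives statement 3. The solutions form a closed discrete subset of $\mathbb{FP}^r$, so they are finite in number. □

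We call such data *generic*. A recurrence of order less than $r$ would give a null vector of $H$. Hence, for generic data, the solutions of (4) are exactly the stationary models of order $r$. By (5), they are nondegenerate critical points.

## III. The real index theorem

Let $\mathbb F=\mathbb R$ and $N=2M+1$. Denote by $\nu(b)$ the number of negative eigenvalues of the square Hankel matrix $(b_{i+j})_{0\le i,j\le M}$.

**Theorem 1 (Signed count of the real stationary models).** *Let $N=2M+1$, let $W$ be real positive definite, and let $a\in\mathbb R^N$ be generic. For $0\le r\le M$, the sum over the real stationary models of order $r$ is*

$$\sum_b(-1)^{\operatorname{ind}b+\nu(b)}=
\begin{cases}\dbinom{M-k}{k}, & r=2k,\\[2mm] 0,& r\text{ odd}.\end{cases} \tag{6}$$

*In particular, there are at least $\binom{M-k}{k}$ real stationary models of order $2k$.*

The two signs play different roles. When the data vary, a stationary model can pass through a point where one of its amplitudes vanishes. Its Morse index then changes, so the Morse signs alone have no invariant sum. The inertia $\nu$ changes at the same moment and compensates. For a model with simple poles, $\nu$ counts the conjugate pairs and the real poles with negative amplitude.

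The theorem applies with probability one to any signal observed in noise that has a density. The noise may be arbitrarily small, and the model order may be the correct one.

*Proof of Theorem 1:* The case $r=0$ is trivial. Let $r\ge1$ and put $m=N-2r$, which is odd. We identify the sum with the degree of polynomial multiplication.

**Step 1: The sign is a Jacobian.** At a stationary model $s=0$, so by (5) the Hessian of $f_r$ in the monic coordinates is $2H\,Ds$. We have

$$P_M=P_{r-1}\oplus wP_{M-r},$$

and the second summand lies in the radical of the form $(u,v)\mapsto b(uv)$ on $P_M$. Hence $H$ has $\nu(b)$ negative eigenvalues, and

$$\operatorname{sign}\det Ds=(-1)^{\operatorname{ind}b+\nu(b)}. \tag{7}$$

**Step 2: A degree that does not depend on the data.** Let $S^r$ be the unit sphere of $P_r$. For a smooth map $L:S^r\to P_{N-1-r}$, define

$$F_L:S^r\times P_{m-1}\to P_{N-1-r},\qquad F_L(w,h)=L(w)-wh .$$

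Source and target are orientable and have dimension $N-r$. A product of nonzero polynomials is nonzero, so compactness gives $|wh|\ge c|h|$ on $S^r\times P_{m-1}$ for some $c>0$.

Therefore $F_L$ is proper, and so is the straight-line homotopy between any two such maps. All the maps $F_L$ have the same Brouwer degree $\Delta$. We compute it for $L=l$ and for a constant $L$.

**Step 3: Local degrees.** Consider a zero of $F_L$ at which $w$ has positive leading coefficient. In both cases we may use the monic multiple of $w$ as coordinate. This only rescales $h$ and $F_L$ by positive factors.

Write $L=s_L+wu_L$ by division with remainder, so that

$$F_L=s_L(w)+w\,(u_L(w)-h).$$

The linear map $(s,u)\mapsto s+wu$ is triangular with unit diagonal. So the local degree is $\eta\operatorname{sign}\det Ds_L$. The sign $\eta$ depends only on $r$, $m$ and the chosen orientations.

**Step 4: The degree for $L=l$.** By Lemma 1, the zeros come in pairs $(\pm w,h)$, one pair for each stationary model. By (1),

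$$F_l(-w,h)=-F_l(w,h).$$

The antipodal map of $S^r$ has degree $(-1)^{r+1}$, and negation in the target has degree $(-1)^{N-r}$. Their product is $(-1)^{N+1}=1$. The two zeros in a pair therefore have equal local degrees. With (7) we obtain

$$\Delta=2\eta\sum_b(-1)^{\operatorname{ind}b+\nu(b)}. \tag{8}$$

**Step 5: The degree for constant $L$.** Take $L=g$, a real polynomial of degree $N-1-r$ with simple roots. The zeros of $F_g$ are the factorizations $g=wh$.

At a monic factor $w$, the derivative of $g\bmod w$ is

$$\delta w\mapsto-h\,\delta w\bmod w.$$

Its determinant is $\prod_{w(\zeta)=0}(-h(\zeta))$, which is nonzero. The zeros are paired by $(w,h)\mapsto(-w,-h)$. This map preserves $F_g$ and has degree $(-1)^{r+1+m}=(-1)^r$. For odd $r$ the pairs cancel, and $\Delta=0$.

For $r=2k$, the degree of $g$ is $2(M-k)$. Choose $g$ without real roots. A real monic factor of degree $2k$ is then a choice of $k$ of its $M-k$ conjugate pairs. The determinant is a product of squared moduli, hence positive. Thus

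$$\Delta=2\eta\binom{M-k}{k}.$$

Comparison with (8) completes the proof. □

We record four consequences.

**Property 1: The number of Riemannian singular triplets.** Let $p\ge q$ be odd. Apply Theorem 1 with $r=q-1$ and $N=p+q-1$. For almost every real $p\times q$ Hankel matrix, the Riemannian SVD has at least

$$\binom{(p-1)/2}{(q-1)/2}$$

distinct real solutions whose approximant has rank exactly $q-1$. An ordinary SVD has $q$ triplets.

**Property 2: Exponential growth.** The sum $\sum_k\binom{M-k}{k}$ is the Fibonacci number $F_{M+1}$. For a suitable even order, the number of real stationary models is thus exponential in $N$. Listing them takes exponential time on almost every record of odd length, even if the nonreal solutions could be discarded at no cost.

**Property 3: Toeplitz matrices of every size.** A fixed congruence maps the Hermitian Toeplitz matrices of size $M+1$ bijectively onto the real Hankel matrices of that size [8]. It preserves rank and inertia, and it turns a Euclidean norm into some weighting $W$. Hence (6) also holds for rank-$r$ approximation of almost every Hermitian Toeplitz matrix, in any Euclidean norm.

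**Property 4: Other criteria.** Theorem 1 remains true for the criterion $\varphi(a-b)$, where $\varphi$ is smooth, grows superlinearly and has a positive definite Hessian everywhere.

To see this, replace $Je$ by the polynomial with coefficient vector $\nabla\varphi(e)$. Replace (2) by $\max_l\{a(wl)-\varphi^*(wl)\}$, with $\varphi^*$ the convex conjugate. Then (3) holds without the factor 2. The map $(b,g)\mapsto b+\nabla\varphi^*(g)$ is a diffeomorphism from $K_w\times wP_{N-1-r}$ onto $\mathbb R^N$. Lemma 1 and Steps 1–5 now apply unchanged.

## IV. The exponent is optimal

For fixed $k$, the bound of Theorem 1 is asymptotic to $N^k/(2^kk!)$. We now show that the exponent cannot be raised.

**Theorem 2 (Records with few stationary models).** *For every $r\ge1$ there is a constant $C_r$ with the following property. For $W=I$ and every $N>2r$, a nonempty open set of real records has at most $C_rN^{\lfloor r/2\rfloor}$ real stationary models of order $r$.*

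Thus, for unit weights and odd $N$, the least number of real stationary models of order $2k$ over generic data is $\Theta_k(N^k)$.

We use Khovanskii's theorem [9, Section 1.4]. Consider $n$ equations in $x\in\mathbb R^n$ that are polynomial in $x$, in exponentials $e^{\langle\alpha_j,x\rangle}$, and in $\sin\langle\beta_j,x\rangle$ and $\cos\langle\beta_j,x\rangle$. The number of nondegenerate solutions with all $|\langle\beta_j,x\rangle|<\pi/2$ is bounded in terms of $n$, the degrees and the number of these functions. The bound does not depend on the coefficients or on the $\alpha_j,\beta_j$.

*Proof of Theorem 2:*

**Step 1: Sparse records.** Let $S$ be the space of records supported on the first $2r$ and the last $2r$ samples. We claim that for every $w\ne0$ the linear map

$$S\to P_{N-1-r}/wP_{N-1-2r},\qquad a\mapsto[l(w)],$$

is onto.

On $\mathbb R^N$ this map is onto, with kernel $K_w\oplus K_{w^2}^\perp$. If its restriction to $S$ were not onto, some nonzero $c\in K_{w^2}$ would be orthogonal to $S$. But $c$ would then start with $2r$ zeros. The recurrence would force all entries before the last $2r$ to vanish, and those vanish as well. This proves the claim.

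The pairs $([w],a)\in\mathbb{RP}^r\times S$ satisfying (4) therefore form a vector bundle over $\mathbb{RP}^r$, of total dimension $\dim S$. Argue as in Lemma 1. We obtain an $a\in S$ such that every solution $w$ has degree $r$, is a nondegenerate zero of $s$, and has distinct nonzero roots $\alpha_i$ with $\alpha_i\alpha_j\ne1$ for all $i,j$.

By compactness and the implicit function theorem, all nearby records in $\mathbb R^N$ have the same number of solutions. It remains to bound this number for $a$.

**Step 2: Equations of bounded complexity.** Write $Ja=a_-(z)+z^{N-2r}a_+(z)$ with $a_\pm\in P_{2r-1}$. The sequences in $K_w$ are $b_t=\sum_ic_i\alpha_i^t$, with conjugate amplitudes at conjugate roots. The residual polynomial is

$$E(z)=a_-(z)+z^{N-2r}a_+(z)-\sum_{i=1}^rc_i\,\frac{1-\alpha_i^Nz^N}{1-\alpha_iz}.$$

Conditions (1) and (4) say that

$$E(\alpha_j)=0,\qquad E'(\alpha_j)=0,\qquad j=1,\dots,r. \tag{9}$$

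The first group is a nonsingular linear system for the amplitudes. Once it is solved, the second group reads $w'(\alpha_j)s(\alpha_j)=0$. Our solutions are therefore nondegenerate solutions of (9), viewed as $2r$ real equations in $2r$ real unknowns.

Write each real root as $\pm e^x$ and each conjugate pair as $e^{x\pm i\theta}$, with $0<\theta<\pi$. Multiply the two equations at $\alpha_j$ by the nonzero factor $\alpha_j^{2r+1}\prod_i(1-\alpha_i\alpha_j)^2$. They become polynomial in the amplitudes and in the functions

$$e^{x},\quad e^{Nx},\quad\cos\theta,\quad\sin\theta,\quad\cos N\theta,\quad\sin N\theta$$

of the various roots. The degrees are bounded in terms of $r$ alone.

**Step 3: Counting.** Cover $(0,\pi)$ by $2N$ open intervals of length $\pi/N$. There are at most $\lfloor r/2\rfloor$ angles, so at most $(2N)^{\lfloor r/2\rfloor}$ boxes are needed. Translating the center of a box to the origin changes only the coefficients of the equations.

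Khovanskii's theorem now bounds the number of solutions in each box by a function of $r$. The number of real roots and their signs can be chosen in a number of ways that also depends only on $r$. □

## V. Arbitrary lengths and complex data

### A. A sum rule connecting the orders

For even $N$, the two zeros in Step 4 of Theorem 1 cancel. We then use a second identity, which couples different orders.

Let $\kappa=1$ for $\mathbb F=\mathbb R$ and $\kappa=2$ for $\mathbb F=\mathbb C$. For a stationary model $b$, let $r_b$ be its order and $h_b$ the polynomial in (4), with $w$ monic.

**Lemma 2.** *Let $a$ be generic and $2n<N$. The critical points of $f_n$ are the products $wu$, where $w$ belongs to a stationary model $b$ with $r_b\le n$, and $u$ is a monic divisor of $h_b$ over $\mathbb F$ of degree $n-r_b$. They are nondegenerate, with index $\operatorname{ind}b+\kappa(n-r_b)$.*

*Proof:* Let $y$ be critical for $f_n$. Put $b=b(y)$ and $J(a-b)=yx$, and let $b$ have order $r$ and minimal recurrence $w$. By (3), $b(xP_n)=0$. By (K), $y=wu$ and $x=wv$. Hence $J(a-b)=w^2uv$, so $b$ is stationary and $h_b$ is a multiple $uv$ of $u$. The converse follows directly from (3). The point $y$ determines $b$, $w$ and $u$, with $w$ and $u$ monic.

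Fix such a point $w_0u_0$, with $h_b=u_0v_0$. Since $w_0$ and $u_0$ are coprime, the monic pairs $(w,u)$ are local coordinates. As $K_w\subset K_{wu}$, Pythagoras' theorem gives

$$f_n(wu)=f_r(w)-\min_{v\in P_{N-1-n}}\|w\,(l(w)-uv)\|_*^2 .$$

The last term is a positive definite quadratic form in the remainder $\zeta=l(w)\bmod u$. This form depends smoothly on $(w,u)$.

At $(w_0,u_0)$ we have $\zeta=0$, and $\partial\zeta/\partial u$ is the map

$$\delta u\mapsto-w_0v_0\,\delta u\bmod u_0.$$

It is invertible by Lemma 1. Thus $(w,\zeta)$ are also local coordinates. In these, the Hessian of $f_n$ is the direct sum of that of $f_r$ and a negative definite block of real size $\kappa(n-r)$. □

Let $D_j(h)$ be the number of monic divisors of $h$ of degree $j$ over $\mathbb F$. The signed number of critical points of a Morse function is the Euler characteristic, so

$$\sum_{b:\ r_b\le n}(-1)^{\operatorname{ind}b+\kappa(n-r_b)}D_{n-r_b}(h_b)=\chi(\mathbb{FP}^n),\qquad 2n<N. \tag{10}$$

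### B. Real data

**Theorem 3 (An exponential bound for either parity).** *Let $N\ge12$, let $W$ be real positive definite, and let $a\in\mathbb R^N$ be generic. The real stationary models of all orders $0\le r<N/2$ together number at least*

$$\frac12\left(\frac{1+\sqrt2}{2}\right)^{(N-1)/2}.$$

*Proof:* Let $h_b$ have $\rho_b$ real roots and $c_b$ conjugate pairs, so that $2r_b+\rho_b+2c_b=N-1$. Put

$$G(t)=\sum_b(-1)^{\operatorname{ind}b}\,t^{r_b}(1-t)^{\rho_b}(1+t^2)^{c_b}.$$

By (10), the coefficient of $t^n$ for $2n<N$ is $\chi(\mathbb{RP}^n)$. This is $1$ for even $n$ and $0$ for odd $n$.

Every term of $G$, and hence $G$ itself, satisfies

$$t^{N-1}G(1/t)=(-1)^{N-1}G(t).$$

This determines the remaining coefficients. It follows that the Taylor coefficients of $G(t)-(1-t^2)^{-1}$ vanish for $n<N/2$ and have modulus at most one otherwise.

Choose $t\in\mathbb C$ with $|t|^2=\sqrt2-1$ and $\mathrm{Re}\,t=1-1/\sqrt2$. With $\gamma=2\sqrt2-2$, direct calculation gives

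$$|1-t|^2=|1+t^2|=\gamma,\qquad|t|<\gamma.$$

Each term of $G(t)$ therefore has modulus at most $\gamma^{(N-1)/2}$. For $N\ge12$, on the other hand,

$$|G(t)|\ge\frac1{1+|t|^2}-\frac{|t|^6}{1-|t|}>0.707-0.2>\frac12 .$$

So there are at least $\frac12\gamma^{-(N-1)/2}$ terms, and $1/\gamma=(1+\sqrt2)/2$. □

### C. Complex data

**Theorem 4 (Signed count of the complex stationary models).** *Let $W$ be Hermitian positive definite, let $a\in\mathbb C^N$ be generic, and let $1\le r<N/2$. The stationary models of order $r$ satisfy*

$$\chi_r:=\sum_b(-1)^{\operatorname{ind}b}=\sum_{j=0}^r(-1)^j\binom{N-2r+j-1}{j}. \tag{11}$$

*There are at least $\binom{N-r-2}{r}$ of them.*

These are stationary points of the Hermitian least squares criterion itself. They differ from the complex solutions of the algebraic equations counted in [11].

*Proof:* Now $D_j(h_b)=\binom{N-1-2r_b}{j}$ and $\chi(\mathbb{CP}^n)=n+1$. With $x=t/(1+t)^2$, identity (10) says that

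$$\sum_r\chi_rx^r=(1+t)^{1-N}(1-t)^{-2}$$

through all powers $t^n$ with $2n<N$. We extract the coefficient of $x^r$ as a residue, using

$$\frac{dx}{x}=\frac{1-t}{t(1+t)}\,dt.$$

Then $\chi_r$ is the coefficient of $t^r$ in $(1+t)^{2r-N}/(1-t)$, which is (11).

The terms in (11) are nondecreasing in modulus. Hence

$$|\chi_r|\ge\binom{N-r-1}{r}-\binom{N-r-2}{r-1}=\binom{N-r-2}{r}.\qquad\square$$

## VI. Examples

### A. Why the inertia is needed

Take $N=3$, $r=1$ and $W=\operatorname{diag}(1,2,1)$. The problem is to approximate a symmetric $2\times2$ matrix by one of rank one in the Frobenius norm. For generic data, the two stationary models are the two terms of its spectral decomposition.

If the matrix is positive definite, their indices are $0$ and $1$, and both have $\nu=0$. If it is indefinite, both have index $0$, and their values of $\nu$ are $0$ and $1$. The Morse signs add up to $0$ in the first case and to $2$ in the second. The sum (6) is zero in both.

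### B. The size of the bounds

The second example of [2] fits two damped sinusoids to 74 samples and finds two stationary points. With one more sample, Theorem 1 guarantees at least $\binom{35}{2}=595$ real stationary models of order four, for almost every noise realization. For almost every complex record of length 75, Theorem 4 guarantees at least $866\,713$.

For five damped sinusoids and 101 real samples, the bound is $\binom{45}{5}=1\,221\,759$.

## VII. Conclusions

On a finite horizon, the optimality conditions of the noisy realization problem have many real solutions for almost all data. For odd length $2M+1$ and even order $2k$, their signed count is $\binom{M-k}{k}$, whatever the weighting. For unit weights the resulting exponent $k$ is optimal. Over all orders, the number of real solutions is exponential in the record length.

These results do not say how many of the solutions are local minima or have stable poles. For real data of even length, or for odd order, we have not obtained a comparable bound at a prescribed order; Theorem 3 controls only the total. The best constant in Theorem 2 also remains open.
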